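\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\meas}{m_L}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ad}{ad}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{problem}[thm]{Problem}

\begin{document}

\title{Maximum Hands-Off Control of Generic Nonlinear Plants:
Normality Is Necessary for $L^1$ Equivalence, and Existence Is
Almost Always Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A maximum hands-off control steers a plant to the origin with inputs of
shortest support. Nagahara, Quevedo, and Ne\v{s}i\'{c} proved that these
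controls coincide with the $L^1$-optimal ones when the $L^1$ problem is
solvable and normal. We sharpen this theorem for generic smooth
control-affine plants whose drift vanishes at the origin, with any number
of states and inputs, and with a horizon longer than the minimum time.
First, the converse holds for every initial state and every such horizon:
a control solves both problems exactly when it is a normal $L^1$-optimal
control. Second, for fixed weights and almost every pair of initial state
and horizon, normality need not be assumed: the two solution sets are equal
as soon as a maximum hands-off control exists. Examples show that neither
genericity nor existence can be omitted from the second result.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An engine, a thruster, or a communication link incurs a cost whenever it is
switched on. It is therefore natural to look for a control that completes a
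given transfer and is non-zero for as short a time as possible. This is the
\emph{maximum hands-off}, or $L^0$-optimal, control of Nagahara, Quevedo,
and Ne\v{s}i\'{c} \cite{NQN}. Their main theorem concerns nonlinear
control-affine plants. It states that the sets $\U_0^*$ and $\U_1^*$ of
$L^0$- and $L^1$-optimal controls are equal if the $L^1$ problem has a
solution and is \emph{normal}, meaning that the switching functions meet
their thresholds at only countably many times. Normality is a property of
the unknown optimal costates, and one would like to know how much of it is
really needed.

For linear plants the answer is known. Ikeda and Nagahara \cite{IN} showed,
for one input and without normality, that $\U_0^*$ is the non-empty set of
bang-off-bang elements of $\U_1^*$. It can be a proper subset
\cite{IN,CNQR}. More general linear systems are treated in \cite{IK}, and
uncertain ones in \cite{GK}; see also the survey \cite{Survey}. For
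nonlinear plants, Chatterjee et al.\ \cite{CNQR} gave necessary conditions
for $L^0$ optimality, and Ito et al.\ \cite{IIK} proved equality of the two
value functions in a stochastic problem without a terminal constraint.
Singular $L^1$ extremals are studied in \cite{ABM}. We know of no result for
general nonlinear plants that establishes the converse of the theorem of
\cite{NQN}, or that derives $\U_0^*=\U_1^*$ from existence alone.

In this paper we prove both statements for generic plants. We assume that
the plant is $C^\infty$, that its drift vanishes at the origin, and that the
horizon $T$ exceeds the minimum time from the initial state $\xi$. Let
$\U_N^*$ be the set of normal $L^1$-optimal controls.
\begin{enumerate}
\item For every \emph{nondegenerate} plant, which is a generic condition on
finitely many derivatives, and for all weights, $\xi$, and $T$, we have
$\U_0^*\cap\U_1^*=\U_N^*$. Thus a solvable $L^1$ problem satisfies
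$\U_0^*=\U_1^*$ if and only if it is normal. Moreover, $\U_0^*=\U_N^*$ for
each $\xi$ and all but countably many $T$ (Theorem~\ref{thm:iff}).
\item For fixed weights, a residual set of plants, and almost every
$(\xi,T)$, we have
\[
 \U_0^*\neq\emptyset\quad\Longrightarrow\quad\U_0^*=\U_1^*
\]
(Theorem~\ref{thm:main}).
\end{enumerate}
In the setting of the second result, a single $L^1$-optimal control that is
not bang-off-bang certifies that no maximum hands-off control exists. This
is quite different from the linear theory.

Our proofs build on several earlier ideas. The principle that relaxation
leaves no gap in the absence of abnormal multipliers goes back to Warga
\cite{Warga}; see also \cite{PV}. Generic time-optimal controls are known to
be smooth outside a countable set for one input \cite{BS}, and for an even
number of inputs in a ball \cite{BCS}. From these papers we take the device
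of differentiating along accumulating times to produce more relations than
transversality allows. The Goh matrix and its Pfaffians are used as in
\cite{CJT}, and the even case of Step~3 in Proposition~\ref{prop:normal} has
an analogue for a ball in \cite{AB}. Breaking ties between minimizers by
perturbing the data is a familiar strategy; see, e.g., \cite{Mane}. Here it
is carried out with feedback transformations that leave one bang-off-bang
trajectory unchanged.

Section~\ref{sec:prelim} introduces nondegenerate plants, and
Section~\ref{sec:problem} states the control problems. The converse theorem
is proved in Section~\ref{sec:normal}, and the normality assumption is
removed in Section~\ref{sec:without}. Section~\ref{sec:example} contains
examples, and Section~\ref{sec:conclusion} concludes.

\section{Mathematical Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Lebesgue measure is denoted by $\meas$. For a scalar signal $u$ on $[0,T]$,
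$\|u\|_1$ is its $L^1$ norm, and $\|u\|_0$ is the measure of the smallest
closed set outside which $u=0$ almost everywhere (a.e.). This is the
convention of \cite{NQN}. All proofs below also apply to the convention
$\|u\|_0=\meas\{u\neq0\}$ of \cite{IN,CNQR}.

A \emph{plant} is a tuple $\pi=(f,g_1,\dots,g_m)$ of $C^\infty$ vector
fields on $\R^n$ with $f(0)=0$. We put $g_0\eq f$. The plants form a
Fr\'echet space $\mathcal P$ under locally uniform convergence of all
derivatives. A subset is \emph{residual} if it contains a dense $G_\delta$
set. The state and adjoint equations are
\begin{align}
 \dot x&=f(x)+\textstyle\sum_{i=1}^m u_ig_i(x),\label{eq:plant}\\
 \dot p&=-\bigl(f'(x)+\textstyle\sum_{i=1}^m u_ig_i'(x)\bigr)^{\top}p,
 \label{eq:adjoint}
\end{align}
where a prime denotes the Jacobian.

A \emph{portion} of $P\subset\R$ is a non-empty intersection of $P$ with an
open interval. Finitely many continuous matrix functions on $P$ have
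constant ranks on some portion. We also use two consequences of the Schur
complement formulas for determinants and Pfaffians.
\begin{itemize}
\item[(A)] Let a smooth matrix $M$ have rank $\rho$ at a point, and fix a
non-zero minor of size $\rho$. At that point, the differentials of the
bordering minors of size $\rho+1$ are non-zero multiples of the forms
$q^\top(dM)a$, where $q$ and $a$ run through bases of the left and right
kernels.
\item[(B)] If $M$ is skew-symmetric and has size at least $\rho+2$, it has a
non-zero principal minor of size $\rho$. The differential of a bordering
principal Pfaffian of size $\rho+2$ is a non-zero multiple of
$a^\top(dM)b$, with independent $a,b\in\ker M$.
\end{itemize}

\subsection{Nondegenerate Plants}

Consider polynomials in independent variables $\lambda\in\R^m$, $p\in\R^n$,
and $y_{i,\alpha}\in\R^n$, where $0\le i\le m$ and $\alpha$ is a
multi-index. The variable $y_{i,\alpha}$ stands for $\partial^\alpha g_i(x)$
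and has \emph{order} $|\alpha|$. The variables $\lambda$ and $p$ have order
zero. We write $g_i$ and $g_i'$ also for the corresponding variables.

Let $e_0,\dots,e_m$ be the standard basis of $\R^{m+1}$. We extend the index
$i$ linearly to $a\in\R^{m+1}$, so that $g_a=\sum_ia_ig_i$. Put
$h_a\eq p^\top g_a$, and $\hat w\eq(1,w)$ for $w\in\R^m$. Define the
derivation $D_a$ by
\[
 D_a\lambda=0,\quad D_ap=-g_a'^{\top}p,\quad
 D_ay_{i,\alpha}=\sum_{l=1}^n(g_a)_l\,y_{i,\alpha+1_l},
\]
where $1_l$ is the $l$-th unit multi-index. Along
\eqref{eq:plant}--\eqref{eq:adjoint}, with $\lambda$ constant, every smooth
function $F$ of finitely many variables satisfies $\dot F=D_{\hat u}F$ a.e.
Note that
\[
 D_ah_b=p^\top(g_b'g_a-g_a'g_b)=-D_bh_a,
\]
and that, at a given point, $D_aF$ is a linear function of
\[
 V(a)\eq(g_a,\,g_a'^{\top}p)\in\R^{2n}.
\]

A \emph{face} is a pair $(K,v)$, where $K\subset\{1,\dots,m\}$ and
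$v\in\{0,\pm1\}^m$ vanishes on $K$. Its \emph{space} $E$ is spanned by
$\hat v$ and $\R^K\eq\operatorname{span}\{e_j:j\in K\}$. We associate with
it
\[
 \begin{gathered}
 Y\eq[g_{\hat v},(g_j)_{j\in K}],\\
 G\eq(D_jh_i)_{i,j\in K},\qquad \eta\eq(D_{\hat v}h_i)_{i\in K}.
 \end{gathered}
\]
If $|K|$ is odd, let $\kappa\in\R^K$ be the vector of principal Pfaffians of
$G$ of size $|K|-1$, with alternating signs ($\kappa=1$ if $|K|=1$). Then
$G\kappa=0$ identically, and $\kappa\neq0$ where $G$ has rank $|K|-1$. In
this case we put
\[
 \chi\eq\kappa^\top\eta,\qquad \gamma\eq(D_j\chi)_{j\in K},\qquad
 \beta\eq\kappa^\top\gamma.
\]

Let $\F_0$ consist of the polynomials $h_j-\epsilon\lambda_j$, with
$1\le j\le m$ and $\epsilon\in\{0,\pm1\}$, together with the minors of $Y$,
the principal Pfaffians of $G$, and $\beta$, for all faces. Obtain
$\F_{s+1}$ by adding to $\F_s$ all minors of the matrix $(D_aF)$, where
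$F\in\F_s$ and $a\in\{0,\pm1\}^{m+1}$. These sets are finite and depend only
on $n$ and $m$.

Let $r$ be the highest order occurring in $\F_{2n+m}$, and let $\mathcal J$
be the space of jets $y=(y_{i,\alpha})_{|\alpha|\le r}$. Let $\Sigma$ be the
closure of the set of $y\in\mathcal J$ with one of the following properties.
\begin{enumerate}
\item For some $(\lambda,p)$, there are $2n+m+1$ members of $\F_{2n+m}$ that
vanish at $(\lambda,p,y)$ and have independent differentials there.
\item $g_0=0$, and either $g_0'$ is singular or some pair $(g_0',g_i)$,
$i\ge1$, is uncontrollable.
\end{enumerate}

\begin{defn}[Nondegeneracy]
A plant is \emph{nondegenerate} if its $r$-jet lies outside $\Sigma$ at
every $x\in\R^n$. The set of such plants is denoted by $\mathcal G$.
\end{defn}

\begin{lem}
\label{lem:dense}
The set $\mathcal G$ is a dense $G_\delta$ in $\mathcal P$. In fact, for
every plant $\pi$, we have $\pi+Q\in\mathcal G$ for almost every polynomial
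plant $Q$ of degree at most $r+1$.
\end{lem}
\begin{IEEEproof}
Projection and closure preserve semialgebraicity and do not increase
dimension \cite{BCR}. Hence $\Sigma$ is a finite union of manifolds of
codimension at least $n+1$.

For $x\neq0$, the map sending $Q$ to its $r$-jet at $x$ is onto
$\mathcal J$. To see this, multiply polynomials of degree $r$ by a linear
function that is non-zero at $x$. Therefore the pairs $(x,Q)$, $x\neq0$, for
which the jet of $\pi+Q$ lies in $\Sigma$ form finitely many manifolds of
codimension at least $n+1$. They project to a null set of $Q$. At $x=0$ the
same map is onto $\{g_0=0\}$, whose dimension exceeds that of $\Sigma$. This
excludes another null set. Finally, avoiding $\Sigma$ on a compact set of
states is an open condition.
\end{IEEEproof}

\subsection{A Counting Lemma}

Fix $\lambda$ and a solution $(x,p,u)$ of
\eqref{eq:plant}--\eqref{eq:adjoint} with $u$ bounded. Functions of the
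variables above, and their differentials with respect to these variables,
will be evaluated along this solution. For $t\in P\subset[0,T]$, a
\emph{tangent value} is a limit
\[
 w=\lim_{k\to\infty}\frac1{t_k-t}\int_t^{t_k}u(s)\,ds,
 \quad t_k\in P\setminus\{t\},\ t_k\to t.
\]
Averaging $\dot F=D_{\hat u}F$ gives, as in \cite[Lemma~10]{BCS},
\begin{equation}
 F=0\text{ on $P$ near $t$}\quad\Longrightarrow\quad
 D_{\hat w}F=0\text{ at }t.
 \label{eq:tangent}
\end{equation}

Fix $t$ and $w$ with $g_{\hat w}\neq0$. The \emph{order} of a non-zero
linear form $\sum_z\omega_z\,dz$ is the highest order of a variable $z$ with
$\omega_z\neq0$. Its \emph{symbol} is its part of that order. Let $\Lambda$
be the linear operator that sends $dz$, for $z$ of order $k$, to the part of
order $k+1$ of $d(D_{\hat w}z)$.

To compute symbols, introduce indeterminates $\ell=(\ell_1,\dots,\ell_n)$
and write $\ell^\alpha q\otimes a$ for the form $q^\top dy_{a,\alpha}$. Put
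\[
 \ell(a)\eq\ell^\top g_a,\qquad S(a,b)\eq\ell(a)b-\ell(b)a.
\]
On forms in the $dy$, the operator $\Lambda$ is multiplication by
$\ell(\hat w)\neq0$, so it is injective there. The part of order one of
$d(D_ah_b)$ is $p\otimes S(a,b)$, and
\begin{equation}
 \Lambda\,d(h_j-\epsilon\lambda_j)=p\otimes S(\hat w,e_j).
 \label{eq:symbol}
\end{equation}

We call polynomials \emph{free} at $t$ if their differentials are non-zero
and the symbols $\sigma_i$ of these differentials, once raised by powers of
$\Lambda$ to a common positive order, are linearly independent. Then the
whole family $\{\Lambda^k\sigma_i\}_{i,k}$ is independent, as one sees by
splitting a relation according to order. Since $\hat w,e_1,\dots,e_m$ is a
basis, the $S(\hat w,e_j)$ are independent even over the ring $\R[\ell]$. In
particular, if $p\neq0$, polynomials $h_j-\epsilon_j\lambda_j$ with distinct
indices $j$ are free.

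The next lemma says that a nondegenerate plant cannot maintain more free
relations than it has effective inputs.

\begin{lem}
\label{lem:count}
Let the plant be nondegenerate, let $E$ be the space of a face, and let
$F_1,\dots,F_\nu\in\F_0$ with $\nu\ge1$. There is no non-empty set $P$, with
tangent values $w=w(t)$, such that at every $t\in P$
\begin{enumerate}
\item $\hat w\in E$, $g_{\hat w}\neq0$, and $\dim V(E)\le\nu$;
\item $F_1,\dots,F_\nu$ vanish and are free.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Suppose that $P$ exists. We show by induction on $s$ that the given
polynomials extend to a list $F_1,\dots,F_c\in\F_s$, $c=\nu+s$, that vanish
and have independent differentials on a portion of $P$. Freeness gives the
case $s=0$, and the case $s=2n+m$ contradicts nondegeneracy.

Assume the claim for $s$. Let $M=(D_aF_i)$, with $a$ running through the
basis $\hat v$, $e_j$ ($j\in K$) of $E$. Let $B_k$ be the Jacobian of
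$(F_i)$ with respect to the variables of order greater than $k$. Pass to a
portion on which $M$ and all $B_k$ have constant ranks. By
\eqref{eq:tangent}, $M$ annihilates $\hat w$. Since $M$ factors through $V$
and $V(\hat w)\neq0$, its rank $\rho$ is at most $\nu-1$. Its minors of size
$\rho+1$ lie, up to sign, in $\F_{s+1}$ and vanish on the portion.

Fix $t$ in the portion, and let $N$ be the span of the $dF_i$ at $t$. It
suffices to show that one of these minors has its differential outside $N$.
Suppose not, and write $D\eq D_{\hat w(t)}$. By (A),
\begin{equation}
 \textstyle\sum_iq_i\,d(DF_i)\in N\quad\text{whenever }q^\top M=0.
 \label{eq:inN}
\end{equation}
The space $N'\eq\{\sum_iq_i\,dF_i:q^\top M=0\}$ has codimension $\rho$ in
$N$.

Take $\omega=\sum_iq_i\,dF_i\in N'$ of order $k$ and symbol $\sigma$. Then
$q^\top B_k=0$ at $t$. Choose a maximal set of columns of $B_k$ that are
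independent at $t$, and project $q$ onto their orthogonal complement. This
extends $q$ to a smooth local function of the variables. By constancy of
rank, $q^\top B_k=0$ on $P$ near $t$. Write
$\sum_iq_i\,dF_i=\sum_z\omega_z\,dz$ and take the Lie derivative along $D$:
\begin{multline*}
 \textstyle\sum_i(Dq_i)\,dF_i+\sum_iq_i\,d(DF_i)\\
 \textstyle=\sum_z(D\omega_z)\,dz+\sum_z\omega_z\,d(Dz).
\end{multline*}
At $t$ the left side is in $N$, by \eqref{eq:inN}. For $z$ of order greater
than $k$, we have $\omega_z=D\omega_z=0$ at $t$, by \eqref{eq:tangent}.
Hence the right side has order at most $k+1$, and its part of order $k+1$ is
$\Lambda\sigma$.

Let $\gr N$ be the span of the symbols of the elements of $N$. It has the
same dimension as $N$, and likewise for $N'$. We have shown that
$\Lambda\gr N'\subset\gr N$. Write $\gr N=\gr N'\oplus N''$, where
$\dim N''=\rho$. By induction on $L$,
\[
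 \sum_{k=0}^L\Lambda^k\gr N\subset\gr N+\sum_{k=1}^L\Lambda^kN''.
\]
Freeness now gives $\nu(L+1)\le c+(\nu-1)L$ for all $L$, which is
impossible.
\end{IEEEproof}

\section{Maximum Hands-Off Control Problem}
\label{sec:problem}

A measurable control $u$ on $[0,T]$ is \emph{admissible} if
$\max_i|u_i(t)|\le1$ and the solution of \eqref{eq:plant} with $x(0)=\xi$
exists on $[0,T]$ and satisfies $x(T)=0$. Controls that agree a.e.\ are
identified. A control is \emph{bang-off-bang} if it takes values in
$\{0,\pm1\}^m$ a.e. Given weights $\lambda_1,\dots,\lambda_m>0$, the two
problems of \cite{NQN} are as follows.

\begin{problem}[Maximum hands-off control]
Minimize $J_0(u)\eq T^{-1}\sum_i\lambda_i\|u_i\|_0$ over the admissible
controls.
\end{problem}

\begin{problem}[$L^1$-optimal control]
\label{prob:L1}
Minimize $J_1(u)\eq T^{-1}\sum_i\lambda_i\|u_i\|_1$ over the admissible
controls.
\end{problem}

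Their solution sets are $\U_0^*$ and $\U_1^*$. The input bound gives
\begin{equation}
 J_1(u)\le J_0(u),
 \label{eq:J1J0}
\end{equation}
and equality forces $u$ to be bang-off-bang.

Let $T^*(\xi)\in[0,\infty]$ be the infimum of the horizons for which an
admissible control exists. Since $f(0)=0$, a control can be prolonged by
zero. Hence the standing assumption $T>T^*(\xi)$ of \cite{NQN} implies
\begin{equation}
 \textstyle\inf J_1\le\inf J_0<\sum_i\lambda_i.
 \label{eq:slack}
\end{equation}
For the same reason, the value function
\[
 W(\pi,\xi,T)\eq T\inf J_1\in[0,\infty]
\]
is non-increasing in $T$. Let $\Omega(\pi)$ be the set of $(\xi,T)$ at which
$W(\pi,\xi,\cdot)$ is left-continuous. For each $\xi$, it omits only
countably many $T>0$.

\section{Necessity of Normality}
\label{sec:normal}

\subsection{Review of $L^1$-Optimal Control}

Let $u\in\U_1^*$. By the maximum principle \cite{PMP}, there are
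$p_0\in\{0,1\}$ and a solution $p$ of \eqref{eq:adjoint}, not both zero,
such that for almost all $t$
\begin{equation}
 u_i(t)\text{ maximizes }h_i(t)s-p_0\lambda_i|s|\text{ over }|s|\le1.
 \label{eq:max}
\end{equation}
They can be chosen so that, in addition,
\begin{equation}
 H\eq h_0+\sum_{i=1}^m\max\{|h_i|-p_0\lambda_i,0\}\ge0\ \text{ on }[0,T].
 \label{eq:H}
\end{equation}
Indeed, multiply the dynamics and the running cost by an extra control
$\theta(t)\in[1/2,1]$. After a change of time, every competitor reaches the
origin no later than $T$, so the pair $(u,1)$ is still optimal. Maximization
in $\theta$ gives \eqref{eq:H}.

A solution of \eqref{eq:adjoint} that satisfies \eqref{eq:max} with $p_0=1$
is called a \emph{costate}. It is $-T$ times the costate of \cite{NQN}. For
a costate, $u_i=0$ where $|h_i|<\lambda_i$, and $u_i=\sgn h_i$ where
$|h_i|>\lambda_i$.

\begin{defn}[Normality]
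A control $u\in\U_1^*$ is \emph{normal} if it has a costate for which the
closed set
\[
 \mathcal T\eq\{t\in[0,T]:|h_i(t)|=\lambda_i\text{ for some }i\ge1\}
\]
is countable. The set of these controls is $\U_N^*$.
Problem~\ref{prob:L1} is \emph{normal} if $\U_N^*=\U_1^*$.
\end{defn}

This is normality in the sense of \cite{AF,NQN}. For nondegenerate plants
the choice of costate does not matter; see Remark~\ref{rem:costate}.

\begin{lem}
\label{lem:loop}
Let $u\in\U_1^*$. Then $u=0$ a.e.\ on $\{\dot x=0\}$, and a.e.\ on every
interval $[t_1,t_2]$ with $x(t_1)=x(t_2)$. For almost every $t$ with
$u(t)\neq0$, the point $x(t)$ is visited only once.
\end{lem}
\begin{IEEEproof}
If the first statement failed, we could lower the cost by deleting the times
in question and waiting at the origin instead. This is clear for an
interval. For $\Theta=\{\dot x=0\}$, let
$\tau(t)=\meas([0,t]\setminus\Theta)$ and $\sigma(s)=\min\tau^{-1}(s)$. The
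map $\sigma$ carries Lebesgue measure on $[0,\tau(T)]$ to Lebesgue measure
on $[0,T]\setminus\Theta$. Hence $x\circ\sigma$ is the trajectory of
$u\circ\sigma$, and it joins $\xi$ to $0$.

The last statement follows because a union of intervals of positive length
is covered by countably many of them and a countable set.
\end{IEEEproof}

\subsection{Regular Controls}

We call an admissible control \emph{regular} if no non-zero solution of
\eqref{eq:adjoint} satisfies $h_i=0$ a.e.\ on $\{|u_i|<1\}$ for all
$i\ge1$. For a regular control, \eqref{eq:max} forces $p_0=1$. The following
lemma is a version of Warga's principle \cite{Warga}.

\begin{lem}
\label{lem:approx}
If $u$ is regular for $(\pi,\xi,T)$, then $\inf J_0\le J_1(u)$. Moreover,
$\limsup_kW(\pi_k,\xi_k,T_k)\le TJ_1(u)$ whenever
$(\pi_k,\xi_k,T_k)\to(\pi,\xi,T)$.
\end{lem}
\begin{IEEEproof}
Let $\mathcal E$ be the map from the control to $x(T)$. Its derivative
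satisfies $p(T)^\top\mathcal E'(u)z=\sum_i\int h_iz_i\,dt$ for every
solution $p$ of \eqref{eq:adjoint}. By regularity, there are $\varepsilon>0$
and bounded variations $z^1,\dots,z^n$ such that $z_i^l=0$ where
$|u_i|>1-\varepsilon$, and the $\mathcal E'(u)z^l$ form the standard basis.

For small $\delta$ and $\|s\|\le\delta$, the control $u^s=u+\sum_ls_lz^l$
obeys the input bound, and $\|\mathcal E(u^s)-s\|\le\delta/2$. By Brouwer's
theorem, any continuous map on this ball that is uniformly within $\delta/2$
of $s\mapsto\mathcal E(u^s)$ has a zero.

Divide $[0,T]$ into $k$ equal cells. On each cell, replace $u_i^s$ by a
pulse of height $1$, followed by a pulse of height $-1$, followed by zero.
Take the pulse lengths to be the integrals of the positive and negative
parts of $u_i^s$ over the cell. The resulting control $u^{s,k}$ is
continuous in $s$ in the $L^1$ norm, and $J_0(u^{s,k})=J_1(u^s)$. The
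primitive of $u^{s,k}-u^s$ is $O(1/k)$, uniformly in $s$. Integration by
parts and Gronwall's inequality give
$\mathcal E(u^{s,k})\to\mathcal E(u^s)$ uniformly. Hence some $u^{s,k}$ is
admissible, and letting $\delta\to0$ proves the first claim.

For the second claim, keep the controls $u^s$ and apply the same argument to
the endpoint maps of the perturbed data. A change of horizon amounts to
multiplying the plant by $T_k/T$.
\end{IEEEproof}

\begin{lem}
\label{lem:omega}
Let $\pi\in\mathcal G$ and $(\xi,T)\in\Omega(\pi)$. Then
$\inf J_0=\inf J_1$, and $W$ is upper semicontinuous at $(\pi,\xi,T)$.
\end{lem}
\begin{IEEEproof}
We may assume that $W$ is finite at this point. By left continuity,
$\inf J_1$ is approached by controls for which $x=0$ and $u=0$ on a final
interval. Such controls are regular, since $(f'(0),g_1(0))$ is controllable.
Apply Lemma~\ref{lem:approx} and \eqref{eq:J1J0}.
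\end{IEEEproof}

\begin{lem}
\label{lem:regular}
Let $\pi\in\mathcal G$ and $u\in\U_1^*$. If some $u_i$ vanishes on a set of
positive measure, then $u$ is regular.
\end{lem}
\begin{IEEEproof}
Suppose that $p\neq0$ violates regularity. There are a face $(K,v)$, with
$i\notin K$ and $v_i=0$, and a set $\Theta$ of positive measure on which
$|u_j|<1$ for $j\in K$ and $u_j=v_j$ for $j\notin K$. After removing a null
set, $h_j=0$ on $\Theta$ for $j\in K\cup\{i\}$.

Suppose first that $\dot x\neq0$ on a subset of $\Theta$ of positive
measure. Let $P$ consist of those points of this subset that are density
points of it and Lebesgue points of $u$. Then $u(t)$ is a tangent value at
each $t\in P$. This contradicts Lemma~\ref{lem:count} with $\nu=|K|+1$.

Otherwise, Lemma~\ref{lem:loop} gives $u=0$ and $f(x)=0$ a.e.\ on $\Theta$.
The zeros of $f$ are isolated, so $x$ equals one zero $x_e$ on a subset of
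positive measure. Differentiating $p^\top g_i(x_e)=0$ repeatedly, a.e.\ on
that subset, gives $p^\top f'(x_e)^kg_i(x_e)=0$ for all $k\ge0$.
Controllability yields $p=0$, a contradiction.
\end{IEEEproof}

\subsection{Bang-Off-Bang Controls}

\begin{prop}
\label{prop:normal}
Let $\pi\in\mathcal G$ and $T>T^*(\xi)$. Then every bang-off-bang control
$u\in\U_1^*$ is normal.
\end{prop}
\begin{IEEEproof}
By \eqref{eq:slack}, some $u_i$ vanishes on a set of positive measure. By
Lemma~\ref{lem:regular}, $u$ has a costate $p$ satisfying \eqref{eq:H}.
Suppose that $\mathcal T$ is uncountable. Then $p\neq0$, and $\mathcal T$
contains a non-empty perfect set $P$. We will find an interval on which $u$
is not bang-off-bang. We repeatedly replace $P$ by a portion without
renaming it.

\emph{Step 1: Reduction to a face.}
The trajectory meets finitely many zeros $x_e$ of $f$. By
Lemma~\ref{lem:loop}, each is occupied at one instant or during one
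interval. On such an interval, $h_i$ is the restriction of an entire
function. The identity $h_i\equiv\pm\lambda_i$ would give
$p^\top f'(x_e)^kg_i(x_e)=0$ for all $k\ge1$, and hence $p=0$, by
controllability and nonsingularity. Thus only finitely many points of
$\mathcal T$ have $f(x)=0$, and we may assume $f(x)\neq0$ on $P$.

Treating the inputs one at a time, we obtain an open interval $I\supset P$,
a face $(K,v)$ with $k\eq|K|\ge1$, and signs $\epsilon_j$ with the following
properties. For $i\notin K$, we have $|h_i|\neq\lambda_i$ and $u_i=v_i$ on
$I$. For $j\in K$, we have $\epsilon_jh_j>0$ on $I$ and
\[
 \psi_j\eq h_j-\epsilon_j\lambda_j=0\quad\text{on }P.
\]
By \eqref{eq:max}, $u_j$ maximizes $s\psi_j$ over
$s\in I_j\eq\epsilon_j[0,1]$, a.e.\ on $I$. Also,
$\dot\psi=\eta+Gu_K$, where $u_K=(u_j)_{j\in K}$.

Choose a tangent value $w$ at each point of $P$. Then $\hat w\in E$ and
$w_j\in I_j$ for $j\in K$, so
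\[
 \textstyle p^\top g_{\hat w}=H+\sum_i\lambda_i|w_i|.
\]
If $g_{\hat w}=0$, then \eqref{eq:H} gives $w=0$ and hence $f(x)=0$. Thus
$g_{\hat w}\neq0$ on $P$. By \eqref{eq:tangent},
\begin{equation}
 (D_{\hat w}h_j)_{j\in K}=\eta+Gw_K=0\quad\text{on }P.
 \label{eq:first}
\end{equation}

\emph{Step 2: Five open conditions.}
We show in turn that each condition below holds at some point of $P$, and
hence on a portion. In each case, failure throughout $P$ contradicts
Lemma~\ref{lem:count}.

(a) \emph{$V$ is injective on $E$.} Otherwise $\dim V(E)\le k$, and the
lemma applies to the $k$ polynomials $\psi_j$.

(b) \emph{$Y$ has full rank.} Otherwise, on a portion of constant rank, (A)
provides a vanishing minor with symbol $q\otimes a\neq0$, where
$q^\top Y=0$. Since $p^\top g_j\neq0$ for $j\in K$, the vectors $p$ and $q$
are independent. By \eqref{eq:symbol}, this minor and the $\psi_j$ are
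$k+1=\dim E$ free polynomials.

We note a consequence of (a) and (b):
\begin{equation}
 a\mapsto\ell(a)\text{ is injective on }\R\hat w\oplus\ker G.
 \label{eq:inj}
\end{equation}
This is clear if $Y$ is injective. Suppose that $Y$ is onto, and let $a$ in
this subspace satisfy $g_a=0$. By \eqref{eq:first} and skew-symmetry,
$0=D_ah_b=-p^\top g_a'g_b$ for all $b\in E$. Hence $V(a)=0$, and $a=0$.

(c) \emph{$G$ has rank at least $k-1$.} Otherwise, on a portion, (B)
provides a vanishing Pfaffian. The part of order one of its differential is
a non-zero multiple of $p\otimes S(a,b)$, with independent $a,b\in\ker G$. A
relation $S(a,b)+S(\hat w,c)=0$ with $c\in\R^K$ would give, modulo $\hat w$,
\[
 \ell(a)b-\ell(b)a+\ell(\hat w)c=0.
\]
This is impossible, since the three linear forms are independent by
\eqref{eq:inj}. So the Pfaffian and the $\psi_j$ are free.

(d) \emph{If $k$ is odd, then $\beta\neq0$.} For fixed $w$ we have the
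polynomial identity $\chi=\sum_j\kappa_jD_{\hat w}h_j$. By \eqref{eq:first},
$\chi=0$ on $P$, and the part of order one of $d\chi$ there is
$p\otimes S(\hat w,\kappa)$. Since $\chi$ and $\kappa$ involve only
variables of order at most one, the part of order two of $d\beta$ is
$\ell(\kappa)\,p\otimes S(\hat w,\kappa)$. The forms $\ell(\kappa)$ and
$\ell(\hat w)$ are independent by \eqref{eq:inj}, and the $S(\hat w,e_j)$
are independent over $\R[\ell]$. Hence $\beta$ and the $\psi_j$ are free, so
$\beta$ cannot vanish throughout $P$.

Shrink $I$ so that (c) and (d) hold on its closure. If $k$ is even, put
$\bar u\eq-G^{-1}\eta$. If $k$ is odd, define $(\bar u,\mu)$ by
\[
 \eta+G\bar u=\mu\gamma,\qquad D_{\hat v}\chi+\gamma^\top\bar u=0.
\]
This system is nonsingular because $\ker G=\R\kappa$ and
$\kappa^\top\gamma\neq0$. Multiplying the first equation by $\kappa^\top$
gives $\mu=\chi/\beta$. To treat both cases together, set $\chi=\mu=0$,
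$\gamma=0$, and $\beta=1$ for even $k$. All these quantities are Lipschitz
in time, and a.e.\ on $I$
\begin{equation}
 \dot\psi=G(u_K-\bar u)+\mu\gamma,\qquad
 \dot\chi=\gamma^\top(u_K-\bar u).
 \label{eq:normalform}
\end{equation}
On $P$ we have $w_K=\bar u$, by \eqref{eq:first} and by \eqref{eq:tangent}
applied to $\chi$.

(e) \emph{Each $\bar u_j$ is interior to $I_j$.} Otherwise $w_j$ equals one
endpoint of $I_j$ on a portion. There $\hat w$ lies in the space of a face
of dimension $k$, and the lemma applies to the $k$ components of $\psi$.

\emph{Step 3: A singular interval.}
Shrink $I$ so that (e) holds on its closure, and put
\[
 \Gamma\eq\sum_{j\in K}\Bigl(\max_{s\in I_j}s\psi_j-\bar u_j\psi_j\Bigr).
\]
Below, $C$ denotes positive constants that depend only on the solution on
$I$. By (e), $\|\psi\|\le C\Gamma$. The derivative of $\max_{s}s\psi_j$ is
$u_j\dot\psi_j$ a.e., since both vanish a.e.\ on $\{\psi_j=0\}$. Using
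\eqref{eq:normalform} and the skew-symmetry of $G$, we get
\[
 \dot\Gamma=(u_K-\bar u)^\top\dot\psi-\dot{\bar u}^\top\psi
 =\chi\dot\chi/\beta+O(\Gamma).
\]

Take $t_1<t_2$ in $P$, with $\delta\eq t_2-t_1$ small. Both $\Gamma$ and
$\chi$ vanish at $t_1$ and $t_2$. Let $Q$ and $R$ be the maxima of
$\Gamma+\chi^2$ and $|\chi|$ on $[t_1,t_2]$. Integration gives
\begin{equation}
 \bigl|\Gamma-\chi^2/(2\beta)\bigr|\le C\delta Q\quad\text{on }[t_1,t_2].
 \label{eq:energy}
\end{equation}
Hence $Q\le CR^2$ when $\delta$ is small.

Suppose that $R>0$, so that $k$ is odd. Let $(s_1,s_2)\subset(t_1,t_2)$ be a
component of $\{\chi\neq0\}$ on which $|\chi|$ attains $R$. By
\eqref{eq:energy}, $\|\psi\|\le C\delta R^2$ at $s_1$ and $s_2$. Moreover,
$\frac{d}{dt}(\kappa^\top\psi)=\chi+O(\Gamma)$. Therefore
\[
 \frac{R^2}{C}\le\Bigl|\int_{s_1}^{s_2}\chi\,dt\Bigr|\le C\delta R^2,
\]
where the first inequality holds because $\chi$ is Lipschitz and has
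constant sign on $(s_1,s_2)$. This is impossible for small $\delta$.

Thus $R=Q=0$, and $\psi$ and $\chi$ vanish on $[t_1,t_2]$. By
\eqref{eq:normalform}, (c), and (d), we have $u_K=\bar u$ a.e.\ on this
interval. By (e), $u$ is not bang-off-bang, a contradiction.
\end{IEEEproof}

\begin{rem}
\label{rem:costate}
If $\pi\in\mathcal G$ and $u\in\U_N^*$, then $\mathcal T$ is countable for
\emph{every} costate. Indeed, $u$ is locally constant outside a countable
closed set. An uncountable $\mathcal T$ would therefore give
$h_i=\epsilon\lambda_i$, with a fixed sign $\epsilon$, on a perfect subset
of an interval on which $u\equiv v$. If $g_{\hat v}(x)$ vanishes somewhere
on this interval, then $x$ is constant, $v=0$ by Lemma~\ref{lem:loop}, and
the first argument of Step~1 applies. Otherwise Lemma~\ref{lem:count}
applies with $K=\emptyset$ and $\nu=1$.
\end{rem}

\subsection{Maximum Hands-Off Control and Normality}

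\begin{thm}
\label{thm:iff}
Let the plant be nondegenerate, and let the weights and the initial state
$\xi$ be arbitrary.
\begin{enumerate}
\item For every $T>T^*(\xi)$,
\[
 \U_0^*\cap\U_1^*=\U_N^*.
\]
In particular, if Problem~\ref{prob:L1} has a solution, then $\U_0^*=\U_1^*$
if and only if Problem~\ref{prob:L1} is normal.
\item If moreover $(\xi,T)\in\Omega(\pi)$, which excludes only countably
many $T$, then $\U_0^*=\U_N^*$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Let $u\in\U_N^*$. The support of $u_i$ lies in $\{|h_i|\ge\lambda_i\}$,
where $|u_i|=1$ a.e. Hence $J_0(u)=J_1(u)$. By \eqref{eq:J1J0}, $u\in\U_0^*$
and $\inf J_0=\inf J_1$. The latter equality and \eqref{eq:J1J0} imply
$\U_0^*\subset\U_1^*$. This is the argument of \cite{NQN}. It gives one
inclusion and the ``if'' statement.

Conversely, let $u\in\U_0^*\cap\U_1^*$. By \eqref{eq:slack}, some $u_i$
vanishes on a set of positive measure. Lemmas~\ref{lem:regular} and
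\ref{lem:approx} give $J_0(u)=\inf J_0\le J_1(u)$. So $u$ is bang-off-bang,
and it is normal by Proposition~\ref{prop:normal}. This proves the identity
and the ``only if'' statement.

On $\Omega(\pi)$, Lemma~\ref{lem:omega} gives $\inf J_0=\inf J_1$. Hence
$\U_0^*\subset\U_1^*$, and the second claim follows from the first.
\end{IEEEproof}

\begin{rem}[A rank test for one input]
Nondegeneracy is laborious to check. Suppose that $m=1$, and that normality
is understood as $\meas(\mathcal T)=0$, as in \cite{IN}. Then
Theorem~\ref{thm:iff} holds for every plant such that the iterated Lie
brackets
\[
 \ad^k_{f+vg_1}g_1(x),\qquad k\ge1,
\]
span $\R^n$ for each $x$ and each $v\in\{0,\pm1\}$. Indeed, if $u=v$ and
$h_1$ is constant on a set of positive measure, repeated differentiation
there gives $p=0$. This replaces each use of nondegeneracy in
Lemmas~\ref{lem:omega} and \ref{lem:regular} and in
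Proposition~\ref{prop:normal}. For $\dot x=Ax+bu$, the test says that $A$ is
nonsingular and $(A,b)$ is controllable.
\end{rem}

\section{Equivalence Without the Normality Assumption}
\label{sec:without}

Theorem~\ref{thm:iff} leaves open the possibility that a normal control ties
for the $L^1$ optimum with a control that is not bang-off-bang. In this
section we show that such ties are exceptional. The weights are fixed
throughout.

\subsection{Feedback Perturbations}

We use the following standard compactness property of control-affine
systems. Suppose that $(\pi_k,\xi_k,T_k)\to(\pi,\xi,T)$, and that $u^k$ are
admissible controls whose trajectories satisfy $\|x^k\|\le l$. Prolong them
by zero to a common interval. Along a subsequence, $u^k$ converges weakly in
$L^2$ to a control $u$ that is admissible for the limit data, the
trajectories converge uniformly, and $J_1(u)\le\liminf J_1(u^k)$.

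Let $W_l$ be defined as $W$, but with trajectories restricted to
$\|x\|\le l$. By compactness, $W_l$ is lower semicontinuous, and so
$W=\inf_{l\in\mathbb N}W_l$ is a Borel function. The complement of
$\Omega(\pi)$ is therefore a Borel set with countable sections. By Fubini's
theorem, it is null.

For each open ball $B\not\ni0$ with rational center and radius, fix a
countable, uniformly dense subset $\mathcal D_B$ of the non-negative smooth
functions with compact support in $B$. A \emph{test} consists of an input
index $j$, a value $c\in\{0,\pm1\}$, a function
$\varphi\in\mathcal D_B\cup(-\mathcal D_B)$ for some $B$, and an integer
$l\ge1$. There are countably many tests.

Given a test, define the plant $\pi^s$ by the replacements
\[
 f\mapsto f+c(1-e^{s\varphi})g_j,\qquad g_j\mapsto e^{s\varphi}g_j.
\]
Then $(\pi^s)^{\tilde s}=\pi^{s+\tilde s}$. The input $u_j$ acts on $\pi^s$
as the input
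\begin{equation}
 c+e^{s\varphi(x)}(u_j-c)
 \label{eq:feedback}
\end{equation}
acts on $\pi$. Let $Z(\pi)$ be the set of $(\xi,T)$, with $T\le l$, that
satisfy the following two conditions.
\begin{itemize}
\item[(Z1)] Some $u\in\U_1^*$ has $\|x\|\le l$ and $\varphi(x)(u_j-c)=0$
a.e.
\item[(Z2)] $W_l(\pi^s,\xi,T)\le W(\pi,\xi,T)-s/l$ for $0\le s\le1/l$.
\end{itemize}
In words, one optimal control is unaffected by the perturbation, and yet the
optimal cost decreases at a definite rate.

\begin{lem}
\label{lem:tests}
There is a residual set $\mathcal G_\lambda\subset\mathcal G$ of plants
$\pi$ such that $Z(\pi)$ is null for every test.
\end{lem}
\begin{IEEEproof}
Fix a test. Let $\pi_k\to\pi$ in $\mathcal G$, and let
$(\xi_k,T_k)\in Z(\pi_k)$ converge to $(\xi,T)\in\Omega(\pi)$. We claim that
$(\xi,T)\in Z(\pi)$. By Lemma~\ref{lem:omega},
\[
 \limsup_kW(\pi_k,\xi_k,T_k)\le W(\pi,\xi,T).
\]
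Hence a weak limit of the controls in (Z1) is optimal, and it satisfies
(Z1). The same inequality and the lower semicontinuity of $W_l$ give (Z2).
This proves the claim.

Taking $\pi_k=\pi$ shows that $Z(\pi)\cap\Omega(\pi)$ is relatively closed
in $\Omega(\pi)$. Thus $Z(\pi)$ is measurable. Taking constant $(\xi_k,T_k)$
shows that $\limsup_kZ(\pi_k)\subset Z(\pi)$ up to a null set. All these
sets lie in $\{\|\xi\|\le l,\ 0<T\le l\}$. By Fatou's lemma,
$\pi\mapsto\meas(Z(\pi))$ is upper semicontinuous on $\mathcal G$. Its zero
set is therefore a $G_\delta$.

It remains to prove density. Let $\pi\in\mathcal G$, and suppose that
$(\xi,T)\in Z(\pi^s)\cap Z(\pi^{\tilde s})$ with $0\le s<\tilde s\le1/l$.
Condition (Z2) for $\pi^s$ gives
\[
 W(\pi^{\tilde s},\xi,T)<W(\pi^s,\xi,T).
\]
By \eqref{eq:feedback}, the control in (Z1) for $\pi^{\tilde s}$ is also
admissible for $\pi^s$, which contradicts this inequality. So the sets
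$Z(\pi^s)$, $0\le s\le1/l$, are pairwise disjoint.

For small $s$ we have $\pi^s\in\mathcal G$, because $\varphi$ has compact
support and $\Sigma$ is closed. Only countably many of the corresponding
disjoint sets can have positive measure. This proves density. Now intersect
over all tests, and use Lemma~\ref{lem:dense} and Baire's theorem.
\end{IEEEproof}

\subsection{Existence Implies Equivalence}

\begin{thm}
\label{thm:main}
Fix $n,m\ge1$ and the weights. For every plant in the residual set
$\mathcal G_\lambda\subset\mathcal P$, the following holds for almost every
$(\xi,T)$ with $T>T^*(\xi)$. If a maximum hands-off control exists, then
\[
 \U_0^*=\U_1^*,
\]
and Problem~\ref{prob:L1} is normal.
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:tests}, we may assume that $(\xi,T)$ lies in $\Omega(\pi)$
and in none of the sets $Z(\pi)$. Let $u\in\U_0^*$ have trajectory $x$. By
Theorem~\ref{thm:iff}, $u\in\U_N^*$, so $u$ is locally constant outside a
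countable closed set $\mathcal T$. Let $\tilde u\in\U_1^*$ have trajectory
$\tilde x$. It suffices to show that $\tilde u$ is bang-off-bang, for then
Proposition~\ref{prop:normal} and Theorem~\ref{thm:iff} give the result.

Call a rational ball $B\not\ni0$ \emph{good} if there is $v\in\{0,\pm1\}^m$
such that $u=v$ a.e.\ on $\{x\in B\}$. Every point $y$ outside the countable
set $x(\mathcal T)\cup\{0\}$ lies in a good ball. By compactness, this
follows once $u$ is known to be constant on a neighborhood of $x^{-1}(y)$.
That is clear if $y$ is visited at most once. Otherwise, $u=0$ between the
first and last visits by Lemma~\ref{lem:loop}. These two times are not in
$\mathcal T$, so $u=0$ near them as well.

By Lemma~\ref{lem:loop}, $\tilde u=0$ at almost all times at which
$\tilde x$ lies in a given countable set. Hence it is enough to fix a good
ball $B$ and an index $j$, and to prove that $|\tilde u_j|=1$ a.e.\ on
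\[
 \Theta\eq\{t:\tilde x(t)\in B,\ \tilde u_j(t)\neq0\}.
\]

Let $\varphi\in\mathcal D_B$, choose a sign, and consider the tests
$(j,v_j,\pm\varphi,l)$. The control $u$ satisfies (Z1) for all large $l$, so
(Z2) fails for all large $l$. By \eqref{eq:feedback}, the plant $\pi^s$
follows the trajectory $\tilde x$ if we replace $\tilde u_j$ by
\begin{equation}
 v_j+e^{\mp s\varphi(\tilde x)}(\tilde u_j-v_j).
 \label{eq:competitor}
\end{equation}
Suppose that this input obeys the bound for all small $s\ge0$. Then the
right derivative of its $L^1$ norm at $s=0$ is non-negative, since otherwise
(Z2) would hold for large $l$. By dominated convergence,
\begin{equation}
 \int_0^T\varphi(\tilde x(t))\,\theta_\pm(t)\,dt\ge0,
 \label{eq:positive}
\end{equation}
where
\[
 \theta_\pm\eq
 \begin{cases}
  \pm(v_j\sgn\tilde u_j-|\tilde u_j|),&\tilde u_j\neq0,\\
  |v_j|,&\tilde u_j=0.
 \end{cases}
\]

If \eqref{eq:positive} holds for all $\varphi\in\mathcal D_B$, then the
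image of the signed measure $\theta_\pm\,dt$ under $\tilde x$ is
non-negative on $B$. Let $\Theta'\subset\Theta$ be a compact set of times
$t$ for which $\tilde x(t)$ is visited only once. Then
$\tilde x^{-1}(\tilde x(\Theta'))=\Theta'$, and so
$\int_{\Theta'}\theta_\pm\,dt\ge0$. By Lemma~\ref{lem:loop} and inner
regularity, $\theta_\pm\ge0$ a.e.\ on $\Theta$.

We apply this twice. With the upper sign, \eqref{eq:competitor} is a convex
combination of $v_j$ and $\tilde u_j$, so it obeys the bound. Hence
$\theta_+\ge0$ a.e.\ on $\Theta$, which forces $\sgn\tilde u_j=v_j$ there.

It follows that $\tilde u_j$ lies between $0$ and $v_j$ a.e.\ on
$\{\tilde x\in B\}$. Therefore \eqref{eq:competitor} obeys the bound with
the lower sign too, as long as $e^{s\varphi}\le2$. We conclude that
$\theta_-=|\tilde u_j|-1\ge0$ a.e.\ on $\Theta$, as required.
\end{IEEEproof}

\section{Examples}
\label{sec:example}

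In this section $n=2$, $m=1$, and $\lambda_1=1$. We write $g=g_1$ and
$h=h_1$.

First, Theorem~\ref{thm:main} does not extend to all plants. Consider the
double integrator $\dot x_1=x_2$, $\dot x_2=u$ on the open set of data
\[
 \xi_2<0,\quad \xi_1>\xi_2^2/2,\quad T>-\xi_2/2-\xi_1/\xi_2.
\]
As shown in \cite[Section~V]{IN}, one pulse of unit height inside $(0,T)$ is
optimal for both problems. A slightly longer pulse with the same center and
area is optimal only for the $L^1$ problem. Thus
$\emptyset\neq\U_0^*\neq\U_1^*$.

Next, the hypothesis of Theorem~\ref{thm:main} can hold robustly. Take
$T\le1$ and a plant close to the oscillator $\dot x_1=x_2$,
$\dot x_2=-x_1+u$. All admissible trajectories stay in a fixed compact set,
so $\U_1^*\neq\emptyset$ when $T>T^*(\xi)$. On this set, $[f,g]$ and
$[f+wg,[f,g]]$ are independent for $|w|\le1$. Hence, if $p\neq0$, then $h$
is not constant on any set of positive measure. By \eqref{eq:max}, every
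$L^1$-optimal control is bang-off-bang. For all nearby nondegenerate plants
we obtain $\U_0^*=\U_1^*\neq\emptyset$ whenever $T^*(\xi)<T\le1$. This set
of data has interior points, by Lemma~\ref{lem:approx} applied to $\xi=0$
and $u=0$.

Finally, existence can also fail robustly, so it cannot be omitted from
Theorem~\ref{thm:main}. Consider
\[
 \dot x_1=x_2,\qquad \dot x_2=-x_2^2+u,\qquad T=1.
\]
Put $z(t)\eq\max\{-1/2,-\tanh(1-t)\}$ and $\xi\eq(-\int_0^1z\,dt,-1/2)$.
Every admissible trajectory satisfies $x_2(t)\ge-\tanh(1-t)$, by comparison,
and
\[
 \|u\|_1\ge\int_0^1u\,dt=\xi_1+\int_0^1(x_2+1/2)^2\,dt.
\]
The unique $L^1$-optimal control $u^*$ is therefore the one with $x_2=z$. It
equals $1/4$ on $[0,\tau]$ and $1$ afterwards, where
$\tau=1-\operatorname{artanh}(1/2)>0$. Here $h=p_2$ and
\begin{equation}
 \dot h=-p_1+2x_2h,\qquad \ddot h=2(u-x_2^2)h+2x_2\dot h.
 \label{eq:example}
\end{equation}
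If $h=0$ on $[0,\tau]$, then $p=0$. So $u^*$ is regular. By
Lemma~\ref{lem:approx}, $W$ is finite for all nearby plants and data, and
hence $T>T^*(\xi)$ for them.

We claim that $\U_N^*=\emptyset$ for all nearby plants and data. Otherwise,
take a convergent sequence of plants and data with normal optimal controls
$u^k$ and costates $p^k$. The trajectories are uniformly bounded, because
the solutions of the limit plant, run backwards from the origin, satisfy
$|x_2|\le\tan s$ after a time $s<\pi/2$. By compactness,
Lemma~\ref{lem:approx}, and uniqueness, $u^k\to u^*$ weakly.

The integral form of \eqref{eq:max} passes to the limit by weak lower
semicontinuity of the $L^1$ norm. If the $p^k$ were unbounded, normalizing
them would give a non-zero solution of \eqref{eq:adjoint} and \eqref{eq:max}
with $p_0=0$, contrary to regularity. So a subsequence converges to a
costate of $u^*$, for which $h=1$ on $[0,\tau]$.

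Thus $\psi^k\eq h^k-1$ tends to zero uniformly on $[0,\tau]$. By
\eqref{eq:example} and the convergence of the plants,
$\ddot\psi^k=2u^k-1/2+o(1)$ there. For large $k$, we have $u^k=1$ where
$\psi^k>0$ and $u^k=0$ where $\psi^k<0$, and $\psi^k$ has only countably
many zeros. In the sense of distributions it follows that
\[
 \frac{d^2}{dt^2}|\psi^k|\ge\sgn(\psi^k)\,\ddot\psi^k\ge\frac14
 \quad\text{on }(0,\tau).
\]
This contradicts $\psi^k\to0$ and proves the claim. By
Theorem~\ref{thm:iff}, every nearby nondegenerate plant has
$\U_0^*=\emptyset$ for almost all data in an open set, although
$\U_1^*\neq\emptyset$ there by compactness.

\section{Conclusion}
\label{sec:conclusion}

We have studied smooth control-affine plants with an equilibrium at the
target, over horizons longer than the minimum time. For nondegenerate plants
and a solvable $L^1$ problem, normality is necessary as well as sufficient
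for the equivalence of maximum hands-off and $L^1$-optimal control. For
fixed weights, a residual set of plants, and almost all initial states and
horizons, either the two problems have the same solutions or no maximum
hands-off control exists. Both alternatives occur robustly. The residual set
comes from a Baire argument, and it remains open to find a checkable
condition under which a given plant has this property.

\begin{thebibliography}{99}

\bibitem{NQN}
M.~Nagahara, D.~E. Quevedo, and D.~Ne\v{s}i\'{c}, ``Maximum hands-off
control: A paradigm of control effort minimization,'' \emph{IEEE Trans.
Autom. Control}, vol.~61, 2016; arXiv:1408.3025.

\bibitem{IN}
T.~Ikeda and M.~Nagahara, ``Maximum hands-off control without normality
assumption,'' arXiv:1511.05757, 2015.

\bibitem{CNQR}
D.~Chatterjee, M.~Nagahara, D.~E. Quevedo, and K.~S.~M. Rao,
``Characterization of maximum hands-off control,'' \emph{Systems Control
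Lett.}, vol.~94, 2016; arXiv:1602.08834.

\bibitem{IK}
T.~Ikeda and K.~Kashima, ``On sparse optimal control for general linear
systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019.

\bibitem{GK}
S.~Ganguly and K.~Kashima, ``Robust maximum hands-off optimal control:
Existence, maximum principle, and $L^0$-$L^1$ equivalence,''
arXiv:2601.07256, 2026.

\bibitem{Survey}
L.~Ballotta, G.~Joseph, et al., ``Sparsity in control problems: Recent
trends and open challenges,'' arXiv:2610.09787, 2026.

\bibitem{IIK}
K.~Ito, T.~Ikeda, and K.~Kashima, ``Sparse optimal stochastic control,''
\emph{Automatica}, vol.~125, 2021; arXiv:2109.07716.

\bibitem{ABM}
A.~Agrachev, I.~Beschastnyi, and M.~Motta, ``Singular extremals of optimal
control problems with $L^1$ cost,'' arXiv:2511.21527, 2025.

\bibitem{Warga}
J.~Warga, ``Normal control problems have no minimizing strictly original
solutions,'' \emph{Bull. Amer. Math. Soc.}, vol.~77, 1971.

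\bibitem{PV}
M.~Palladino and R.~B. Vinter, ``Minimizers that are not also relaxed
minimizers,'' \emph{SIAM J. Control Optim.}, vol.~52, 2014.

\bibitem{BS}
F.~Boarotto and M.~Sigalotti, ``Time-optimal trajectories of generic
control-affine systems have at worst iterated Fuller singularities,''
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~36,
pp.~327--346, 2019.

\bibitem{BCS}
F.~Boarotto, Y.~Chitour, and M.~Sigalotti, ``Fuller singularities for
generic control-affine systems with an even number of controls,''
arXiv:1909.01061, 2019.

\bibitem{CJT}
Y.~Chitour, F.~Jean, and E.~Tr\'elat, ``Singular trajectories of
control-affine systems,'' \emph{SIAM J. Control Optim.}, vol.~47, 2008.

\bibitem{AB}
A.~A. Agrachev and C.~Biolo, ``Switching in time-optimal problem with
control in a ball,'' \emph{SIAM J. Control Optim.}, vol.~56, 2018.

\bibitem{Mane}
R.~Ma\~n\'e, ``Generic properties and problems of minimizing measures of
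Lagrangian systems,'' \emph{Nonlinearity}, vol.~9, 1996.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}.
Springer, 1998, ch.~2.

\bibitem{PMP}
L.~S. Pontryagin, V.~G. Boltyanskii, R.~V. Gamkrelidze, and E.~F.
Mishchenko, \emph{The Mathematical Theory of Optimal Processes}.
Interscience, 1962.

\bibitem{AF}
M.~Athans and P.~L. Falb, \emph{Optimal Control}. McGraw-Hill, 1966.

\end{thebibliography}

\end{document}
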